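# On the Validity of Linearized Copula Cuts under Student Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal method of van Ackooij, Chu, de Oliveira and Pérez-Aros handles a joint chance constraint by linearizing the copula $C$ and keeping the marginals intact. We ask whether this model is a valid cut, that is, whether it retains every feasible point. For a Student copula with $\nu\ge1$ degrees of freedom and correlations at least $-1+\delta$, where $\delta>0$, we prove that for all $\alpha<\alpha^*$ the set $\{C\ge1-\alpha\}$ is convex and $(1-C)^{1+K\alpha^{2/\nu}}$ is convex on it. The positive constants $\alpha^*$ and $K$ depend on $\nu$ and $\delta$ but not on the dimension. The same holds for two-sided constraints on a nondegenerate Student vector with $\nu\ge1$, with constants depending on $\nu$ and its correlation matrix. In these ranges, the model built where the constraint is active and $C$ is differentiable is a valid cut, whatever the marginals. Validity fails at every level $p\ge1/2$ for nondegenerate trivariate Student copulas with $\nu<1$ and for some Gaussian copulas. The threshold $\alpha^*$ cannot depend on $\nu$ alone. Our constants are not optimized.

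**Keywords:** Chance constraints, Student copula, Eventual convexity, Composite optimization, Poincaré inequalities

## 1 Introduction

Joint chance constraints express reliability requirements in reservoir management and other planning problems. Their dependence structure is expensive to evaluate, whereas their marginals are cheap. It is therefore attractive to approximate only the former. Consider

$$\min_{x\in X}f(x)\quad\text{s.t.}\quad p-C(G(x))\le0,\tag{P}$$

where $C$ is a copula and $G_j=F_j\circ h_j$ composes the $j$th marginal distribution function with a decision-dependent threshold. The proximal method of [1], building on [2], replaces the constraint function by

$$M_{\hat x}(x):=p-C(G(\hat x))-\langle\nabla C(G(\hat x)),\,G(x)-G(\hat x)\rangle\tag{1}$$

at a stability center $\hat x$. In [1] this model serves as a local approximation and leads to critical points.

We ask whether it also carries global information. *If the constraint is active at $\hat x$, does every feasible point satisfy $M_{\hat x}(x)\le0$?* If so, the model yields lower bounds on the optimal value. When $G$ is concave, this cut is at least as strong as the usual tangent plane. Since $G$ is arbitrary, the question is whether the upper level sets of the copula itself are convex.

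Classical results do not decide this. The theorems of Prékopa [3] and Borell [4] give convex level sets for Gaussian and Student distribution functions. They concern quantile coordinates, and at high probability levels the passage from copula to quantile coordinates is convex, which is the wrong direction. Eventual convexity was established in [5] for independent components and in [6–8] for log-exp-concave and $\delta$-$\gamma$-concave copulas, including Archimedean ones. The closest treatment of an elliptical copula that we know is [9], which works in quantile coordinates. Recent extensions concern skewed laws and decision-dependent Gumbel–Hougaard copulas [10, 11]. Concavity notions for bivariate copulas are compared in [12].

The rescaled upper tail of a Student copula converges to a convex function [13, 14]. This does not settle the matter either. The limit is linear along rays, its curvature degenerates near the coordinate faces, and the copula deviates from it in the unfavourable direction. Indeed, the limit is convex for every $\nu>0$, while the answer changes at $\nu=1$.

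Our contributions are as follows.

- **Convexity in copula coordinates.** For $\nu\ge1$ and correlations at least $-1+\delta$, the level sets $\{C\ge p\}$ are convex above a threshold depending only on $\nu$ and $\delta$. On these sets, a power of $1-C$ slightly larger than one is convex. For the two-sided constraints used in [1], we prove the same with a threshold depending on the correlation matrix (Theorem 8).
- **Global information from the model.** Above a threshold of this kind, (1) gives a valid cut for arbitrary $X$ and $G$. Under convexity assumptions on $X$, $f$ and $-G$ and a Slater condition, feasible critical points are global solutions (Corollary 9).
- **Sharpness.** The restriction $1\le\nu<\infty$, the dependence on $\delta$, and the order of the exponent cannot be improved in general (Proposition 10).

In [1], cutting planes are used for Gaussian inflows and avoided for Student inflows. For cuts in copula coordinates at high reliability, it is thus the Student case that has a guarantee.

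The main tool is a dimension-free Poincaré inequality for the index at which a Gaussian vector attains its maximum. Its proof borrows the Maurey–Pisier rotation [15], the comparison of values along paths [16], and the splitting into a central part and a tail [17]. Related inequalities for second variations of Gaussian measure appear in [18].

Section 2 reduces the question to a differential inequality, which Section 3 proves. Section 4 gives consequences and counterexamples, and Section 5 concludes.

**Notation and Terminology.** We write $t_+=\max\{t,0\}$ and $\mathbf 1=(1,\dots,1)$. Powers and absolute values of vectors are taken componentwise. The vectors $Y$ and $Z$ are independent and standard Gaussian. We use two standard facts. Gaussian distribution functions are log-concave [3]. If $\varphi$ is $\beta$-Lipschitz, then $\operatorname{Var}\varphi(Y)\le\beta^2$ and $\mathbb P(\varphi(Y)>\mathbb E\varphi(Y)+s)\le e^{-s^2/(2\beta^2)}$ for $s\ge0$ [19].

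## 2 Main Definitions, Assumptions, and Second-Order Conditions

Let $R=(\rho_{ij})$ be an $m\times m$ correlation matrix, $m\ge2$, and choose unit vectors $a_i$ with $\langle a_i,a_j\rangle=\rho_{ij}$. Let $S>0$ be independent of $Y$, with $\nu S^2\sim\chi^2_\nu$. Its density is $c_\nu t^{\nu-1}e^{-\nu t^2/2}$.

The vector $\xi_i=\langle a_i,Y\rangle/S$ has distribution function $F$ and common marginal distribution function $T$. The *Student copula* and its *risk function* are

$$C(u):=F(z),\quad z_i:=T^{-1}(u_i),\qquad r(u):=1-C(u).$$

Thus $r$ is nonincreasing in each variable, and $\max_i(1-u_i)\le r(u)\le\sum_i(1-u_i)$.

We call $R$ *two-sided* if $\xi=(\zeta,-\zeta)$, where $\zeta\in\mathbb R^d$ has a nonsingular correlation matrix. The index opposite to $i$ is then denoted by $i'$.

**Assumption 1**

*A.1* $\nu\ge1$.

*A.2 Either (a) $\rho_{ij}\ge-1+\delta$ for all $i,j$, where $\delta\in(0,1]$, or (b) $R$ is two-sided.*

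Every nonsingular $R$ satisfies A.2(a) for some $\delta$.

Fix $u\in(\frac12,1)^m$, so that $z>0$. Dots denote derivatives at $s=0$ along a line $s\mapsto u+s\dot u$. We parametrize its direction by $n_i:=\dot z_i/z_i$. Since $T''(z)/T'(z)=-(\nu+1)z/(\nu+z^2)$,

$$\frac{\ddot z_i}{z_i}=\frac{(\nu+1)z_i^2}{\nu+z_i^2}\,n_i^2\le(\nu+1)n_i^2.\tag{2}$$

Put $\kappa_i:=z_i\partial_iF(z)$ and, for $i\ne j$, $\omega_{ij}:=z_iz_j\partial_{ij}F(z)\ge0$.

**Lemma 1** *Let $\nu>0$ and let $R$ be nonsingular or two-sided. Then*

$$\dot r=-\sum_i\kappa_in_i,\qquad \ddot r=\mathcal D-\sum_i\gamma_in_i^2,\tag{3}$$

*where*

$$\mathcal D:=\sum_{i<j}\omega_{ij}(n_i-n_j)^2,\qquad\gamma_i:=\frac{\nu}{\nu+z_i^2}\sum_{j\ne i}\omega_{ij}\Big(1-\rho_{ij}\frac{z_i}{z_j}\Big).$$

*Proof* The first formula is the chain rule. Next, $\partial_iC(u)=v_i(z):=\mathbb P(\xi_j\le z_j,\ j\ne i\mid\xi_i=z_i)$.

The variables $\langle a_j-\rho_{ij}a_i,Y\rangle$ are independent of $(\langle a_i,Y\rangle,S)$, and $S\sqrt{\nu+\xi_i^2}$ is independent of $\xi_i$. Hence $v_i$ depends on $z$ only through the ratios $(z_j-\rho_{ij}z_i)/\sqrt{\nu+z_i^2}$. Differentiating these ratios gives

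$$\partial_iv_i=-\sum_{j\ne i}\frac{\nu\rho_{ij}+z_iz_j}{\nu+z_i^2}\,\partial_jv_i .$$

Insert this identity and $T'(z_i)\partial_jv_i=\partial_{ij}F$ into $\ddot r=-\sum_{i,j}\dot u_i\,\partial_jv_i\,\dot z_j$ to obtain (3). In the two-sided case the condition indexed by $i'$ holds automatically given $\xi_i=z_i$, and $\omega_{ii'}=0$. □

The form $\mathcal D$ is nonnegative but vanishes on constant vectors. We must show that it outweighs the terms $\gamma_in_i^2$, up to a multiple of $\dot r^2$. The next lemma explains why this suffices.

**Lemma 2** *Let $\alpha^*\le\frac12$. Suppose that $r$ is of class $C^2$ on $\{u\in(0,1)^m:r(u)<\alpha^*\}$ and satisfies there, in every direction,*

$$r\,\ddot r\ge-Kr^{2/\nu}\,\dot r^2.\tag{4}$$

*Let $0<\alpha<\alpha^*$ and $q=1+K\alpha^{2/\nu}$. Then, for $s\in[0,1]$ and all $u,u'\in[0,1]^m$ with $r(u),r(u')\le\alpha$,*

$$r((1-s)u+su')^q\le(1-s)r(u)^q+s\,r(u')^q.\tag{5}$$

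*Proof* Take $\alpha'\in(\alpha,\alpha^*)$, with corresponding exponent $q'$. By (4), $r^{q'}$ is convex on every segment contained in $\mathcal O=\{u\in(0,1)^m:r(u)<\alpha'\}$.

For $u,u'\in\mathcal O$ and $\lambda\in[0,1]$, let $\varphi(\lambda)$ be the maximum of $r$ on the segment joining $\mathbf 1-\lambda(\mathbf 1-u)$ and $\mathbf 1-\lambda(\mathbf 1-u')$. The function $\varphi$ is continuous and $\varphi(0)=0$. Whenever $\varphi(\lambda)<\alpha'$, convexity and monotonicity give $\varphi(\lambda)\le\max\{r(u),r(u')\}<\alpha'$. So $\varphi$ never reaches $\alpha'$, and $\mathcal O$ is convex.

Hence (5) holds on $\mathcal O$ with exponent $q'$. Continuity extends it to points having some coordinates equal to one. Finally, let $\alpha'\downarrow\alpha$. □

## 3 Convexity of the Risk Function

### 3.1 A dimension-free estimate

In this subsection $R$ is nonsingular and satisfies A.2(a). The letter $K$ denotes constants that depend only on $\nu$ and $\delta$ and may change from line to line. Define

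$$\sigma:=\mathbb E\Big(\max_i\frac{\langle a_i,Y\rangle}{z_i}\Big)_+,\qquad b_i:=\frac{a_i}{\sigma z_i},\qquad\Lambda(y):=\max_i\langle b_i,y\rangle .$$

Let $I(y)$ be the maximizing index, put $N(y):=n_{I(y)}$, and abbreviate $\Lambda=\Lambda(Y)$.

We have $\mathbb E\Lambda_+=1$ and $\mathbb E\langle b_i,Y\rangle_+=\|b_i\|/\sqrt{2\pi}$. Thus the Lipschitz constant $\beta:=\max_i\|b_i\|$ is at most $\sqrt{2\pi}$. Concentration and the Paley–Zygmund inequality yield

$$\mathbb P(\Lambda>1+s)\le e^{-s^2/(4\pi)},\qquad\mathbb P(\Lambda\ge\tfrac12)\ge\frac1{4(1+2\pi)}\ge\frac1{30}.\tag{6}$$

In particular, each positive moment of $\Lambda_+$ is bounded independently of $m$.

Let $\Psi$ be the distribution function of $(\langle b_i,Y\rangle)_i$, and set

$$P_i(t):=\partial_i\Psi(t\mathbf 1),\qquad W_{ij}(t):=\partial_{ij}\Psi(t\mathbf 1)>0\quad(i\ne j),$$

$$P_t[h]:=\sum_iP_i(t)h_i,\qquad\mathcal E_t(n):=\sum_{i<j}W_{ij}(t)(n_i-n_j)^2.$$

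Here $P_i(t)$ is the joint density of $(I,\Lambda)$ at $(i,t)$. From $P_i'=\partial_{ii}\Psi+\sum_{j\ne i}W_{ij}$ we get

$$-n^\top\nabla^2\Psi(t\mathbf 1)\,n=\mathcal E_t(n)-\tfrac{d}{dt}P_t[n^2].\tag{7}$$

Finally, fix

$$w:=\frac{\arccos(1-\delta)}{2\pi},\qquad L:=\max\Big\{60,\ \frac4w,\ 1+\sqrt{8\pi(\nu+1)}\Big\},\qquad c:=\frac{w^{3/2}}{8L},$$

and write $D_0:=\int_0^{2L}t^{\nu+1}\mathcal E_t(n)\,dt$.

We first compare the values of $N$ at the two ends of a random arc.

**Lemma 3** *Let $\mathcal A$ be the event that $0<\Lambda(Y)\le L$, $c\le\Lambda(Z)\le L$, and some index $i$ satisfies $\langle b_i,Y\rangle\ge c\Lambda(Y)$ and $\langle b_i,Z\rangle\ge0$. Then*

$$\mathbb E\big[\Lambda(Y)^{\nu+1}(N(Y)-N(Z))^2;\ \mathcal A\big]\le KD_0 .$$

*Proof* For $\theta\in[0,\pi/2]$ put

$$Y_\theta=Y\cos\theta+Z\sin\theta,\qquad Y'_\theta=-Y\sin\theta+Z\cos\theta,\qquad\Gamma_\theta=L+\Lambda(Y'_\theta)_++\Lambda(-Y'_\theta)_+.$$

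For fixed $\theta$, the vectors $Y_\theta$ and $Y'_\theta$ are independent and standard Gaussian.

The function $\theta\mapsto\Lambda(Y_\theta)$ is the support function of the planar polygon spanned by the points $(\langle b_i,Y\rangle,\langle b_i,Z\rangle)$. Almost surely no three of these points are collinear. Let $\Theta$ be the finite set of angles at which $I(Y_\theta)$ changes. A change from $i$ to $j$ at $\theta$ corresponds to an edge with direction $(-\sin\theta,\cos\theta)$ and length $\ell_\theta=|\langle b_i-b_j,Y'_\theta\rangle|$. Write $\Delta_\theta=n_j-n_i$.

Rice's formula [20], applied to the zeros of each process $\langle b_i-b_j,Y_\theta\rangle$, gives for measurable $\varphi\ge0$

$$\mathbb E\sum_{\theta\in\Theta}\frac{\Delta_\theta^2}{\ell_\theta}\,\varphi(\Lambda(Y_\theta),Y'_\theta)=\frac\pi2\int_{\mathbb R}\mathcal E_t(n)\,\mathbb E\varphi(t,Z)\,dt.\tag{8}$$

The Jacobian in Rice's formula cancels the factor $1/\ell_\theta$.

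We now work on $\mathcal A$. The identities $Z\cos\theta=Y'_\theta+Y\sin\theta$ and $Y\sin\theta=Z\cos\theta-Y'_\theta$, together with $\Lambda(Y),\Lambda(Z)>0$, imply

$$\begin{aligned}-\langle b_{I(Y)},Z\rangle&\le\sqrt2\,\Lambda(-Y'_\theta)_+&&\text{for }\theta\le\pi/4,\\-\langle b_{I(Z)},Y\rangle&\le\sqrt2\,\Lambda(Y'_\theta)_+&&\text{for }\theta\ge\pi/4.\end{aligned}\tag{9}$$

Along the edges, the first coordinate decreases and the second increases. Hence the edges with $\theta\le\pi/4$ have total length at most $\sqrt2(\Lambda(Z)-\langle b_{I(Y)},Z\rangle)$. The other edges have total length at most $\sqrt2(\Lambda(Y)-\langle b_{I(Z)},Y\rangle)$. By (9), the group containing a given $\theta$ has total length at most $2\Gamma_\theta$. The Cauchy–Schwarz inequality within each group gives

$$(N(Y)-N(Z))^2\le4\sum_{\theta\in\Theta}\Gamma_\theta\frac{\Delta_\theta^2}{\ell_\theta}.\tag{10}$$

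It remains to compare the weights. By the definition of $\mathcal A$,

$$c\Lambda(Y)\cos\theta\le\Lambda(Y_\theta)\le2L.$$

For $\theta\ge\pi/4$, (9) also gives

$$\Lambda(Y_\theta)\ge\langle b_{I(Z)},Y_\theta\rangle\ge\frac c{\sqrt2}-\sqrt2\,\Gamma_\theta\cos\theta\ge\frac c{\sqrt2}-\frac{\sqrt2\,\Gamma_\theta\Lambda(Y_\theta)}{c\Lambda(Y)}.$$

Since $\Lambda(Y)\le L\le\Gamma_\theta$ and $c\le1$, both ranges of $\theta$ lead to

$$\Lambda(Y)\le4c^{-2}\,\Gamma_\theta\,\Lambda(Y_\theta).$$

Multiply (10) by $\Lambda(Y)^{\nu+1}$, use this bound in each term, and apply (8). The result follows because $\mathbb E\Gamma_\theta^{\nu+2}\le K$ by (6). □

The next lemma is the only place where the lower bound on the correlations is used.

**Lemma 4** (Central part.) *There is $\bar n\in\mathbb R$ such that*

$$\int_0^Lt^{\nu+1}P_t[(n-\bar n\mathbf 1)^2]\,dt\le KD_0.$$

*Proof* Let $H_i=\{y:\langle b_i,y\rangle\ge0\}$. By A.2(a),

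$$\mathbb P(Z\in H_i\cap H_j)=\frac{\arccos(-\rho_{ij})}{2\pi}\ge w.$$

Markov's inequality gives $\mathbb P(\Lambda>L)\le w/4$. For a set $B$ on which $c\le\Lambda\le L$, put

$$\mu_i=\int_0^Lt^{\nu+1}P_i(t)\,dt,\qquad\varepsilon_i=\mathbb E[(n_i-N(Z))^2;\ Z\in B\cap H_i].$$

Lemma 3, with $i=I(Y)$, shows that $\sum_i\mu_i\varepsilon_i\le KD_0$. We choose $B$ according to the size of $\beta$.

i) Case 1: $\beta^2\le w/16$. Chebyshev's inequality gives $\mathbb P(\Lambda<\frac12)\le w/4$. Take $B=\{\frac12\le\Lambda\le L\}$. Every set $B\cap H_i\cap H_j$ then has probability at least $w/2$, so

$$\tfrac w2(n_i-n_j)^2\le2\varepsilon_i+2\varepsilon_j.$$

Choose $j$ minimizing $\varepsilon_j$, put $\bar n=n_j$, and sum with weights $\mu_i$.

ii) Case 2: $\beta^2>w/16$, say $\|b_1\|=\beta$. Take $B=\{\langle b_1,\cdot\rangle\ge cL,\ \Lambda\le L\}$. Since

$$\mathbb P(0\le\langle b_1,Z\rangle<cL)\le\frac{cL}{\beta\sqrt{2\pi}}\le\frac w4,$$

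every set $B\cap H_i$ has probability at least $w/2$. If $Y,Z\in B$, then $\mathcal A$ occurs with index $1$, and $\Lambda(Y)\ge c$. With $\bar n=\mathbb E[N(Z)\mid Z\in B]$, Lemma 3 therefore gives $\mathbb E[(N(Z)-\bar n)^2;Z\in B]\le KD_0$. Hence

$$\tfrac w2(n_i-\bar n)^2\le2\varepsilon_i+KD_0.$$

Sum with weights $\mu_i$ and use $\sum_i\mu_i\le L^{\nu+1}$. □

**Lemma 5** (Tail.) *For $t\ge10$ and all $h\in\mathbb R^m$,*

$$\mathcal E_t(h)-\tfrac d{dt}P_t[h^2]\ge\frac t{4\pi}P_t[h^2].$$

*Proof* Let $A=-\nabla^2\Psi(t\mathbf 1)$, and let $\lambda$ be the minimum of $h^\top Ah/P_t[h^2]$ over $h\neq0$. By (7), we need $\lambda\ge t/(4\pi)$. The off-diagonal entries of $A$ are negative. The Perron–Frobenius theorem thus provides $g>0$ with $(Ag)_i=\lambda P_i(t)g_i$.

The function $\partial_i\Psi(y)$ is the product of a Gaussian density in $y_i$, of variance at most $2\pi$, and a Gaussian distribution function evaluated at a linear function of $y$. Consequently $\log\partial_i\Psi(y)+y_i^2/(4\pi)$ is concave, and

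$$\partial_i\Psi(t\mathbf 1-sg)\le P_i(t)\exp\Big(\lambda g_is-\frac{g_i^2s^2}{4\pi}\Big).$$

Multiply by $g_i$, sum over $i$, and integrate over $s>0$. This yields

$$\Psi(t\mathbf 1)\le P_t[\mathbf 1]\int_0^\infty e^{\lambda s-s^2/(4\pi)}\,ds\le2\pi e^{\pi\lambda_+^2}P_t[\mathbf 1].$$

On the other hand, concavity of $t\mapsto\log\Psi(t\mathbf 1)$ and (6) give

$$\frac{P_t[\mathbf 1]}{\Psi(t\mathbf 1)}\le-\log\mathbb P(\Lambda\le t-1)\le2e^{-(t-2)^2/(4\pi)}.$$

Therefore $\lambda_+^2\ge(t-2)^2/(4\pi^2)-\pi^{-1}\log(4\pi)$. For $t\ge10$, this is at least $t^2/(16\pi^2)$. □

**Proposition 6** (One-sided constraints.) *Let $R$ be nonsingular, and let A.1 and A.2(a) hold. Then (4) holds with constants $\alpha^*>0$ and $K$ depending only on $\nu$ and $\delta$.*

*Proof* Since $r=\mathbb P(\Lambda>S/\sigma)$, (6) gives

$$\tfrac1{30}\mathbb P(S\le\sigma/2)\le r\le K\sigma^\nu.$$

For $\alpha^*$ small enough we thus have $\sigma\le1/L$ and $K^{-1}\sigma^\nu\le r\le K\sigma^\nu$.

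Put $k(t)=e^{-\nu\sigma^2t^2/2}$, so that $k\ge e^{-2\nu}$ on $[0,2L]$. For $\tilde z$ near $z$,

$$F(\tilde z)=c_\nu\sigma^\nu\int_0^\infty\Psi\big((t\tilde z_i/z_i)_i\big)\,t^{\nu-1}k(t)\,dt.$$

Define

$$D=\int_0^\infty t^{\nu+1}k\,\mathcal E_t(n)\,dt,\qquad U=\int_0^\infty t^{\nu+2}k\,P_t[n^2]\,dt,\qquad J=\int_0^\infty t^\nu k\,P_t[n]\,dt.$$

Differentiate the formula for $F$ twice, use (2) and (7), and integrate by parts. Because $(t^{\nu+1}k)'=(\nu+1)t^\nu k-\nu\sigma^2t^{\nu+2}k$, we obtain

$$\dot r=-c_\nu\sigma^\nu J,\qquad\ddot r\ge c_\nu\sigma^\nu(D-\nu\sigma^2U).\tag{11}$$

We claim the Poincaré inequality

$$U\le K(D+J^2).\tag{12}$$

Let $h=n-\bar n\mathbf 1$, with $\bar n$ from Lemma 4. Note that $\mathcal E_t(h)=\mathcal E_t(n)$ and $D_0\le e^{2\nu}D$. Let $\chi$ vanish on $[0,L-1]$, equal one on $[L,\infty)$, and be affine in between. Multiply the inequality of Lemma 5 by $\chi t^{\nu+1}k$ and integrate by parts. On the support of $\chi$, the choice of $L$ ensures $(t^{\nu+1}k)'\le t^{\nu+2}k/(8\pi)$. Hence

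$$\frac1{8\pi}\int_L^\infty t^{\nu+2}k\,P_t[h^2]\,dt\le D+\int_{L-1}^Lt^{\nu+1}P_t[h^2]\,dt.$$

Together with Lemma 4, this shows that

$$\int_0^\infty(t^{\nu+1}+t^{\nu+2})\,k\,P_t[h^2]\,dt\le KD.\tag{13}$$

It remains to bound $\bar n$. By (6) and $L\ge60$, we have $\mathbb P(\frac12\le\Lambda\le L)\ge\frac1{60}$. So $\int_0^\infty t^\nu kP_t[\mathbf 1]\,dt\ge K^{-1}$, and the Cauchy–Schwarz inequality with (13) gives

$$K^{-1}|\bar n|\le|J|+\int_0^\infty t^\nu k\,P_t[|h|]\,dt\le|J|+(KD)^{1/2}\,\mathbb E[\Lambda^{\nu-1};\Lambda>0]^{1/2}.$$

The last expectation is bounded because $\nu\ge1$. This is the only use of A.1 in this subsection. Now (12) follows from (13) and $n^2\le2h^2+2\bar n^2\mathbf 1$.

Decrease $\alpha^*$ so that $\nu\sigma^2K\le1$ for the constant in (12). Then (11) gives $\ddot r\ge-K\sigma^{2-\nu}\dot r^2$, which implies (4). □

### 3.2 Two-sided constraints and the main theorem

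Opposite constraints have correlation $-1$, and (12) may then fail. We use the exact formula of Lemma 1 instead.

**Proposition 7** (Two-sided constraints.) *Under A.1 and A.2(b), inequality (4) holds with constants $\alpha^*>0$ and $K$ depending only on $\nu$ and $R$.*

*Proof* For $d=1$ the function $r$ is affine on $(\frac12,1)^2$, so let $d\ge2$. The symbols $\lesssim$ and $\asymp$ hide constants depending on $\nu$ and $R$. We may assume that all $z_i\ge1$.

Put $\bar z_i=\max\{z_i,z_{i'}\}$ and $\Pi(t)=\prod\min\{1,\bar z_i/t\}$, with one factor for each pair of opposite indices. Call $(i,j)$ an *edge* if $j\notin\{i,i'\}$ and $z_i\le z_j$.

The derivatives $\partial_jF$ and $\partial_{ij}F$ are integrals of the density of $\zeta$ over faces of a box. On these faces the density is $\asymp\|y\|^{-\nu-d}$. For a lower bound, restrict the free coordinates to $[-z_j,z_j]$. For an upper bound, integrate over $\mathbb R$ those with $\bar z_l>z_j$, and bound the other intervals by their lengths. For every $j$ and every edge $(i,j)$, this gives

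$$\kappa_j\asymp z_j^{-\nu}\,\Pi(z_j),\qquad\omega_{ij}\asymp\frac{\kappa_jz_i}{\min\{z_j,\bar z_i\}}.\tag{14}$$

In particular, $\kappa_j\lesssim(z_i/z_j)^\nu\kappa_i$ whenever $z_i\le z_j$, and $\kappa_jz_i/z_j\lesssim\omega_{ij}\lesssim\kappa_j$ on edges.

Label the indices so that $z_1$ is the smallest threshold and $z_2$ is the smallest one with index outside $\{1,1'\}$. Then $\kappa_1\asymp z_1^{-\nu}\asymp r$. Set $Q=\mathcal D+\dot r^2/\kappa_1$. By the formula for $\gamma_i$,

$$\sum_i\gamma_in_i^2\lesssim\sum_{\text{edges}}\frac{\omega_{ij}}{z_i^2}(n_i^2+n_j^2)\lesssim z_1^{-2}\Big(\mathcal D+\sum_{\text{edges}}\omega_{ij}\frac{z_1}{z_i}n_i^2\Big).$$

We claim that $\omega_{ij}(z_1/z_i)n_i^2\lesssim Q$ for every edge. Given this, (3) yields $\ddot r\ge\mathcal D-Kz_1^{-2}Q$, and (4) follows for $r$ small.

The edges $(1,j)$ give

$$\kappa_j\frac{z_1}{z_j}(n_j-n_1)^2\lesssim\mathcal D\qquad(j\ne1').\tag{15}$$

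The formula for $\dot r$ gives $n_1\sum_j\kappa_j=-\dot r-\sum_j\kappa_j(n_j-n_1)$. Since $\nu\ge1$, we have $\kappa_j/\kappa_1\lesssim z_1/z_j$, and so

$$\kappa_1n_1^2\lesssim\frac{\dot r^2}{\kappa_1}+\sum_j\kappa_j\frac{z_1}{z_j}(n_j-n_1)^2.\tag{16}$$

i) Case 1: $z_2\le z_{1'}$. The edges $(1,2)$ and $(2,1')$ both have weight $\gtrsim\kappa_{1'}z_1/z_{1'}$. Thus (15) holds for $j=1'$ too, and (16) gives $\kappa_1n_1^2\lesssim Q$. The claim follows from $\omega_{ij}\lesssim\kappa_i\lesssim\kappa_1$, (15), and $n_i^2\le2n_1^2+2(n_i-n_1)^2$.

ii) Case 2: $z_{1'}<z_2$. Put $\Omega=\kappa_2z_1/z_{1'}\lesssim\kappa_1$. By (14), both $\omega_{12}$ and $\omega_{1'2}$ are $\gtrsim\Omega$. Hence $\Omega(n_{1'}-n_1)^2\lesssim\mathcal D$, and (15) and (16) give $\Omega n_1^2\lesssim Q$. Every edge now has $j\notin\{1,1'\}$, so (14) shows that $\omega_{ij}z_1/z_i\lesssim\Omega$. This proves the claim for $i\in\{1,1'\}$. For the other indices, split $n_i^2$ as in Case 1 and use (15) for the second term. □

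We can now state the main result.

**Theorem 8** (Convexity) *Under Assumption 1 there are $\alpha^*>0$ and $K>0$ such that the following holds for every $\alpha\in(0,\alpha^*)$.*

*i) The set $\{u\in[0,1]^m:C(u)\ge1-\alpha\}$ is convex.*

*ii) The function $(1-C)^q$ is convex on this set for every $q\ge1+K\alpha^{2/\nu}$.*

*Under A.2(a), the constants depend only on $\nu$ and $\delta$. Under A.2(b), they depend only on $\nu$ and $R$.*

*Proof* Both items follow from (5), since convexity of $r^q$ persists when $q$ increases. For nonsingular or two-sided $R$, combine Lemma 2 with Proposition 6 or 7.

If $R$ is singular and satisfies A.2(a), the matrices $(1-\epsilon)R+\epsilon\,\mathrm{Id}$ are nonsingular and satisfy A.2(a) with the same $\delta$. Their copulas converge pointwise to $C$. Apply (5) to them at a level $\alpha'\in(\alpha,\alpha^*)$, then let $\epsilon\downarrow0$ and $\alpha'\downarrow\alpha$. □

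## 4 Illustrations

### 4.1 Consequences for the Proximal Method

Decrease $\alpha^*$ so that $K(\alpha^*)^{2/\nu}\le1$. Then $r^2$ is convex on the convex set $\{r<\alpha^*\}$.

**Corollary 9** *Let Assumption 1 hold, let $0<\alpha:=1-p<\alpha^*$, and let $G:X\to[0,1]^m$.*

*i) Suppose that $G(\hat x)\in(0,1)^m$, that $C$ is differentiable there, and that $\hat r:=r(G(\hat x))<\alpha^*$. Then every feasible point of (P) satisfies*

$$M_{\hat x}(x)\le\frac{(\alpha-\hat r)^2}{2\hat r}.$$

*In particular, $M_{\hat x}(x)\le0$ is a valid cut when the constraint is active at $\hat x$.*

*ii) If $X$ is convex and every $G_j$ is concave, the feasible set of (P) is convex.*

*iii) Suppose that $R$ is nonsingular or two-sided, $X$ and $f$ are convex, the $G_j$ are concave on a convex neighbourhood of $X$, and $G(X)\subset(0,1)^m$. If some $x^\circ\in X$ has $C(G(x^\circ))>p$, then every feasible critical point in the sense of [1, Definition 1] solves (P) globally.*

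*Proof* For feasible $x$, the gradient inequality for $r^2$ reads

$$M_{\hat x}(x)\le\hat r-\alpha+\frac{r(G(x))^2-\hat r^2}{2\hat r}.\tag{17}$$

Using $r(G(x))\le\alpha$ proves i). Item ii) follows from Theorem 8 and the monotonicity of $C$.

In iii), the model $M_{\hat x}$ is convex. Criticality means that $\hat x$ minimizes $\lambda f+(1-\lambda)M_{\hat x}$ over $X$ for some $\lambda\in[0,1]$, with $\lambda=1$ if $\hat r<\alpha$. That case is immediate. If $\hat r=\alpha$, then $M_{\hat x}(\hat x)=0$, while (17) gives $M_{\hat x}(x^\circ)<0$. Hence $\lambda>0$, and i) yields $f(x)\ge f(\hat x)$ for every feasible $x$. □

**Remark 1** (Comments on the corollary.)

(i) The cuts in item i) need no convexity of $X$ or $G$. Minimizing $f$ over $X$ subject to any collection of them bounds the optimal value from below.

(ii) One may include the individual constraints $G_j\ge p$ in $X$, as in [1]. Item ii) then covers concave $h_j$ and all marginals whose density is nonincreasing beyond the $p$-quantile, including uniform ones.

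(iii) Under item iii) and the hypotheses of [1, Theorem 8], every cluster point of the stability centers generated from a feasible start is a global solution.

(iv) The Student reservoir instances of [1] are two-sided. Their feasible sets are already convex by [4], so the new information there is the validity of the nonlinear cut for $\nu\ge1$ and $p$ close to one. We do not claim that our threshold covers the levels tested in [1].

### 4.2 Checking the Sharpness of the Assumptions

Suppose that $r(u)=\alpha$, $\nabla C(u)\ne0$, and $\dot r=0>\ddot r$ in some direction. For small $s>0$ and then sufficiently small $\epsilon>0$, the points $u\pm s\dot u-\epsilon\mathbf 1$ have risk below $\alpha$, whereas their midpoint has risk above $\alpha$. Both points also violate the linearized constraint at $u$. We say in this situation that *the cut fails at level* $1-\alpha$. The level set is then nonconvex.

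**Proposition 10** *Let $p\in[\frac12,1)$. The cut fails at level $p$ in each of the following cases:*

*i) $0<\nu<1$, $m=3$, and $R$ is nonsingular;*

*ii) $C$ is the trivariate Gaussian copula with $\rho_{12}\in(0,1)$ and $\rho_{13}=\rho_{23}=0$;*

*iii) $\nu>0$, $R$ is two-sided with $d=2$, and the correlation $\rho$ of $\zeta$ is close enough to one, depending on $\nu$ and $p$.*

*Moreover, let $\nu>0$ and suppose that some $|\rho_{ij}|<1$. There is $c_0>0$ such that, for small $\alpha$, convexity of $r^q$ on $\{r\le\alpha\}$, with $q>0$, requires $q\ge1+c_0\alpha^{2/\nu}$.*

*Proof* i) Let $z_3\to\infty$, and choose $z_1=z_2$ so that $C=p$. The common value has a finite positive limit. So do $\kappa_1$, $\kappa_2$ and $\omega_{12}$.

The conditional probability $v_3$ in the proof of Lemma 1 has a positive limit, whence $\kappa_3\asymp z_3^{-\nu}$. Bounding $\partial_{i3}F$ by a bivariate density gives $\omega_{i3}=O(z_3^{-\nu-1})$ and $\gamma_3=O(z_3^{-\nu-2})$.

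Take $n=(1,1,-(\kappa_1+\kappa_2)/\kappa_3)$, so that $\dot r=0$. Then $\mathcal D=O(z_3^{\nu-1})$ and $\gamma_3n_3^2=O(z_3^{\nu-2})$ both tend to zero, while $\gamma_1+\gamma_2$ has a positive limit. Thus $\ddot r<0$ eventually.

ii) Let $\Phi$ be the standard normal distribution function. We have $C(t,t,u_3)=\varphi(t)u_3$, where

$$\varphi'(t)=2\Phi(\eta\,\Phi^{-1}(t)),\qquad\eta=\sqrt{\frac{1-\rho_{12}}{1+\rho_{12}}}<1.$$

As $t\to1$, $\varphi'$ stays bounded and $\varphi''\to\infty$. The level curve $u_3=p/\varphi(t)$ therefore has negative second derivative near $t=1$. Its tangent direction satisfies $\dot r=0>\ddot r$.

iii) Give all four thresholds the same value $z$, chosen so that $C=p$. As $\rho\to1$, $z$ tends to $T^{-1}((1+p)/2)>0$. Take $n=(1,1,-1,-1)$, for which $\dot r=0$ by symmetry.

Let $\omega_\pm$ be $z^2$ times the density of $\zeta$ at $(z,\pm z)$. This density is proportional to $\big(1+2z^2/(\nu(1\pm\rho))\big)^{-1-\nu/2}$, so $\omega_-/\omega_+=O((1-\rho)^{1+\nu/2})$. By (3),

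$$\ddot r\le8\omega_--\frac{4\nu(1-\rho)}{\nu+z^2}\,\omega_+,$$

which is negative for $\rho$ close to one.

For the last assertion, set all coordinates other than $u_i,u_j$ equal to one. Take $z_i=z_j=z$ and $n=(1,1)$ in the resulting bivariate copula. As $z\to\infty$, (3) gives $\ddot r\asymp-z^{-\nu-2}$, whereas $r\asymp z^{-\nu}$ and $|\dot r|\lesssim z^{-\nu}$. The inequality $r\ddot r+(q-1)\dot r^2\ge0$ then forces $q-1\gtrsim z^{-2}\asymp r^{2/\nu}$. □

The nonconvexity in item i) extends to $m>3$ by setting the additional coordinates equal to one. In item iii) it is witnessed by strict inequalities at three points, so it persists for nearby nonsingular matrices. Hence no threshold in Theorem 8 can depend on $\nu$ alone.

## 5 Conclusion

For Student copulas with $\nu\ge1$, the copula linearization of [1] at an active point of differentiability is a valid cut once the reliability level is high enough. The required level is independent of the dimension when the correlations stay away from $-1$. For two-sided constraints, our level depends on the correlation matrix. The property can fail at all levels $p\ge1/2$ both for heavier tails and in the Gaussian limit.

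Two questions remain open. One is to obtain thresholds of practical size. The other is whether the two-sided threshold is independent of the dimension when the correlations of $\zeta$ stay away from $\pm1$.
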